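# A short proof of the risk bound for binned wavelet estimators with right censored data

Claude

*Autonomous unpublished manuscript*

**Keywords:** SURVIVAL DATA; BINNING; WAVELET ESTIMATION; PROJECTION KERNEL

## Abstract

This paper gives an elementary proof of the bound of Antoniadis, Grégoire and Nason (1999) on the mean integrated squared error (MISE) of a binned wavelet estimator for right censored data. For an $m$ times continuously differentiable subdensity, resolution $j$ and bin width $\Delta$, the bound is $\mathcal O(2^{-2jm}+\Delta^2+2^j/n)$. We obtain it at every point of the interval, using only that the basis is orthonormal, is localized and reproduces polynomials of degree less than $m$. Each bin count is normalized by the actual length of its bin and the actual integral of its scaling function. This agrees with the printed formula except at a bounded number of edge coefficients, where some correction is necessary: with the printed weights we prove the MISE bound with an extra term $\mathcal O(2^j\Delta^2)$, and show that this term cannot in general be removed. We also deduce asymptotic normality at interior dyadic points when the bias is negligible, with a corrected norming, and a risk bound for the hazard rate estimator with a truncated denominator.

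## 1 Introduction

In survival and reliability studies a subject often leaves observation before failing, so that only a lower bound for its lifetime is recorded. The density and the hazard rate of the lifetime must then be recovered from a mixture of complete and incomplete records, preferably without a parametric model.

Orthogonal series are well suited to this task. For complete data, linear wavelet density estimators go back to Doukhan and León (1990) and Kerkyacharian and Picard (1992). Their analysis through the projection kernel can be found in Härdle *et al.* (1998) and Giné and Nickl (2009). For censored data, Antoniadis, Grégoire and Nason (1999), hereafter AGN, proposed binning the observed failures first, so that the fast wavelet transform can be used. Later work on the same model includes the wavelet consistency results of Bezandry *et al.* (2005) and the adaptive projection estimators of Brunel and Comte (2005). Our concern is the main result of AGN, their Theorem 1, which bounds the MISE of the binned estimator.

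To describe it, let $X_1,\dots,X_n$ be the lifetimes and $C_1,\dots,C_n$ the censoring times. The data are

$$Z_i=\min(X_i,C_i)\quad\text{and}\quad\delta_i=\mathbf I_{[X_i\le C_i]}.$$

The model is as follows:

(i) the $X_i$ are i.i.d. on $[0,\infty)$, with cdf $F$ and a density $f$ continuous there;

(ii) the $C_i$ are i.i.d. on $[0,\infty)$, with cdf $G$ and a density $g$ continuous there;

(iii) the two samples are independent.

Write $L$ for the cdf of $Z_1$ and $f^*=f(1-G)$ for the subdensity of observed failures. For Borel sets $B$, and for $t$ with $L(t)<1$,

$$\mathbb P\{\delta_1=1,\ Z_1\in B\}=\int_B f^*,\qquad \lambda(t)=\frac{f^*(t)}{1-L(t)},\tag{1}$$

where $\lambda$ is the hazard rate. The subdensity is estimated in two steps.

**Step 1** Form a histogram of the observed failures on $2^N$ bins, and convert its heights into scaling coefficients at level $N$.

**Step 2** Project the resulting function onto a coarser level $j$.

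The proof in AGN, which is the only argument for this estimator known to us, rests on three lemmas. They give expansions of the means, variances and covariances of the counts, a quadrature formula for coiflets, and the moments of the level $N$ estimator. The proof then calls on an approximation theorem in Sobolev spaces and estimates a triple sum of covariances.

None of these is needed. If the estimator is summed over subjects rather than bins, no covariances arise, and Bessel's inequality bounds the variance. If the constant function $1$ is expanded at level $N$, the binning error is seen to be $\mathcal O(\Delta)$ in one line. Taylor's formula does the rest. The resulting proof takes about half a page and gives a pointwise bound, which is stronger than the integrated one.

The devices themselves are classical. The kernel and Taylor argument is the usual one for unbinned data (Härdle *et al.*, 1998, Chapter 8), and the use of a partition of unity is familiar from spline approximation (de Boor, 1978). What we add is the observation that they dispose of the binning at almost no cost, together with a treatment of the two ends of the interval, where the printed statement needs a correction.

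The results are stated in Section 2 and proved in the appendix. The proof of Theorem 1 is independent of the other results.

## 2 Risk of the binned wavelet estimators

### 2.1 Notation and assumptions

Estimation takes place on a fixed interval $[0,\tau]$ with $L(\tau)<1$, and we choose the unit of time so that $\tau=1$. Inner products and norms refer to $[0,1]$. Throughout, as in AGN, $f^*$ is $m$ times continuously differentiable on $[0,1]$ for some $m\ge1$. Let $M$ bound the absolute values of $f^*$ and its first $m$ derivatives.

For each $j\ge j_0\ge 1$, let $\phi_{j,k}$, $0\le k<2^j$, be continuous orthonormal functions. Denote their span by $V_j$ and the orthogonal projection onto it by $P_j$. The main theorem uses two properties.

**(W1)** For some $A\ge1$ and all $j,k$, we have $|\phi_{j,k}|\le A2^{j/2}$, and $\phi_{j,k}(t)=0$ when $|t-k2^{-j}|>A2^{-j}$.

**(W2)** Each $V_j$ contains the polynomials of degree less than $m$.

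Two of the complementary results also use the following.

**(W3)** The spaces $V_j$ are nested. There are an integer $\kappa\ge1$ and a continuous compactly supported function $\phi$, with $\sum_{k\in\mathbb Z}\phi(x-k)=1$ and $\int_{\mathbb R}x\phi(x)\,dx=0$, such that for $\kappa\le k<2^j-\kappa$ the function $2^{j/2}\phi(2^j\cdot-k)$ is supported in $[0,1]$ and equals $\phi_{j,k}$.

Under (W3) we have $\int_{\mathbb R}\phi=1$. We call the indices $\kappa\le k<2^j-\kappa$ *interior* and the others *edge* indices.

AGN work with coiflets of order greater than $m+1$, adapted to the interval in the manner of Cohen *et al.* (1993). Such bases have all three properties by construction. Indeed, the edge functions are dilates of finitely many continuous functions of bounded support, chosen to preserve nesting and polynomial reproduction.

Put $\Delta=2^{-N}$, $K=2^N-1$ and $t_k=k\Delta$. The bins of AGN, intersected with $[0,1]$, are

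$$J_0=[0,\Delta/2),\qquad J_k=[t_k-\Delta/2,\ t_k+\Delta/2)\quad(0<k<K),\qquad J_K=[t_K-\Delta/2,\ 1].$$

We write $|J_k|$ for the length of $J_k$ and set

$$U_k=\frac1n\sum_{i=1}^n\delta_i\mathbf I_{J_k}(Z_i),\qquad a_k=\int_0^1\phi_{N,k}.$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $j$, $N$, $k$ or $t$.

### 2.2 Estimating the subdensity $f^*$

A function equal to $y$ on the support of $\phi_{N,k}$ has scaling coefficient $ya_k$. Taking for $y$ the histogram height $U_k/|J_k|$ leads to

$$\tilde f_N=\sum_{k=0}^K w_kU_k\,\phi_{N,k},\qquad w_k=\frac{a_k}{|J_k|},\qquad \hat f_n=P_j\tilde f_N.\tag{2}$$

At an interior index $|J_k|=\Delta$ and $a_k=2^{-N/2}$, so $w_k=2^{-N/2}/\Delta=\Delta^{-1/2}$. This is the weight in formula (9) of AGN. Their Lemmas 1 and 2 treat every index as interior, and under that convention (2) is exactly their estimator.

We write $\hat f_n^\circ$ for the version that keeps the weight $\Delta^{-1/2}$ at the edge indices too, although the convention fails there. It is studied in Section 2.3.

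**Theorem 1**
*Assume (W1) and (W2). There is a constant $C$, depending only on $A$, $m$ and $M$, such that for all $n\ge1$ and $j_0\le j\le N$,*

$$\sup_{t\in[0,1]}\mathbb E\{\hat f_n(t)-f^*(t)\}^2\le C\Big(2^{-2jm}+\Delta^2+\frac{2^j}{n}\Big).\tag{3}$$

*In particular, $R_n=\mathbb E\int_0^1(\hat f_n-f^*)^2$ satisfies the same bound.*

Proof. See the appendix.

Choosing $2^j\asymp n^{1/(2m+1)}$ and $\Delta=\mathcal O(n^{-m/(2m+1)})$ gives the rate $n^{-2m/(2m+1)}$. Neither differentiability nor vanishing moments of the scaling functions are required. Of the bins, the proof uses only that they are disjoint, that $|J_k|\ge\Delta/2$, and that $J_k$ lies within $\Delta$ of $t_k$. It therefore also covers $2^N$ bins of equal length.

The variance calculation behind Theorem 1 also identifies the limit law. Let $\omega^2=\sum_{k\in\mathbb Z}\phi^2(k)$.

**Theorem 2**
*Assume (W1)–(W3). Let $t\in(0,1)$ be dyadic with $f^*(t)>0$, and let $j=j(n)\to\infty$ with $j\le N$. Then $\hat f_n(t)=\hat f_n^\circ(t)$ for large $n$, and*

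$$n2^{-j}\operatorname{Var}\hat f_n(t)\to f^*(t)\,\omega^2.\tag{4}$$

*If also $n2^{-j}\to\infty$ and $n2^{-j}(2^{-2jm}+\Delta^2)\to0$, then $\sqrt{n2^{-j}}\,\{\hat f_n(t)-f^*(t)\}$ converges in distribution to $\mathcal N(0,f^*(t)\omega^2)$.*

Proof. See the appendix.

The restriction to dyadic points comes from Antoniadis *et al.* (1994). Theorem 2 of AGN states the same limit with the norming $\sqrt{n\Delta}$, which has to be amended. Its hypotheses make the bias $o\{(n\Delta)^{-1/2}\}$, by (10) below, and they include $j<N$. Hence (4) gives

$$\limsup_{n\to\infty}\ n\Delta\,\mathbb E\{\hat f_n(t)-f^*(t)\}^2\le\tfrac12f^*(t)\,\omega^2,$$

and Fatou's lemma excludes a limit with variance $f^*(t)\omega^2$.

### 2.3 Estimating with constant weights at the edges

It is well known that sampled data should be adjusted near the boundary before a wavelet transform on the interval (Cohen *et al.*, 1993; Johnstone and Silverman, 2004). The weights in (2) are a diagonal form of this preconditioning. The next result gives the cost of omitting it.

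**Proposition 1**
*Assume (W1)–(W3), and let $R_n^\circ$ be the MISE of $\hat f_n^\circ$.*

*(a) For all $n\ge1$ and $j_0\le j\le N$,*

$$R_n^\circ\le C\Big(2^{-2jm}+\Delta^2+\frac{2^j}{n}+\{f^*(0)+f^*(1)\}^2\,2^j\Delta^2\Big).\tag{5}$$

*(b) If $f^*$ is a positive constant on $[0,1]$, then $R_n^\circ\ge c\,2^j\Delta^2$ for all sufficiently large $j$, all $N\ge j$ and all $n$.*

Proof. See the appendix.

By (a), the bound of AGN holds for $\hat f_n^\circ$ as printed when $f^*$ vanishes at both ends. It also holds whenever $\Delta=\mathcal O(n^{-1/2})$, which includes the rule $\Delta=n^{-1/2}$ adopted in their simulations.

By (b), it does not hold for $\hat f_n^\circ$ in general. Take $f=1/2$ on $[0,1]$ and $G(1)=0$, with $n=2^{(2m+1)j}$ and $N=mj+1$. The right side of (3) is then of order $2^{-2jm}$, while $R_n^\circ\ge c\,2^j2^{-2jm}$.

### 2.4 Estimating the hazard rate

Let $\Phi$ be the uniform cdf on $[0,1]$ and let $b>0$. The estimator of $L$ used by AGN is

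$$\hat L_n(t)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{t-Z_i}{b}\Big).$$

Since $1-\hat L_n(t)$ can vanish with positive probability, we truncate the denominator and put

$$\hat\lambda_n(t)=\frac{\hat f_n(t)}{\max\{1-\hat L_n(t),\,1/n\}}.$$

**Proposition 2**
*Assume (W1) and (W2), with $j_0\le j\le N$ and $2^j\le n$. Then, for a constant $C$ depending only on $A$, $m$, $F$ and $G$,*

$$\sup_{t\in[0,1]}\mathbb E\{\hat\lambda_n(t)-\lambda(t)\}^2\le C\Big(2^{-2jm}+\Delta^2+\frac{2^j}{n}+b^2\Big).\tag{6}$$

Proof. See the appendix.

AGN take $b^2=o(n^{-1}\log\log n)$. With this choice, and with $j$ and $\Delta$ chosen as after Theorem 1, the pointwise and integrated risks of $\hat\lambda_n$ are both $\mathcal O(n^{-2m/(2m+1)})$.

## Conclusion

Once the edge bins are correctly normalized, the risk bound for the binned estimator follows from Bessel's inequality, the expansion of the constant function and Taylor's formula. It holds at every point and for every sample size, for any localized orthonormal basis that reproduces polynomials of degree less than $m$. With coiflets and constant weights, the MISE bound acquires a further term of order $2^j\Delta^2$, which is attained for positive constant subdensities.

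## Appendix

Throughout, $h=2^{-j}$ and $\mu_k$ is the mean value of $f^*$ on $J_k$. By (1), $\mathbb EU_k=\mu_k|J_k|$.

### Proof of Theorem 1

Fix $t$ and let $H_t=\sum_\ell\phi_{j,\ell}(t)\phi_{j,\ell}$, so that $P_jv(t)=\langle H_t,v\rangle$ for every $v\in L^2([0,1])$. By (W1), at most $2A+1$ functions of a given level are nonzero at a given point, and

$$|H_t(x)|\le Ch^{-1}\mathbf I_{[|x-t|\le2Ah]},\qquad |a_k|\le\|\phi_{N,k}\|_1\le C\Delta^{1/2}.\tag{7}$$

In particular $|J_k|w_k^2=a_k^2/|J_k|\le C$.

*Variance.* The estimator $\hat f_n(t)$ is the average of $n$ independent copies of

$$\xi=\delta_1\sum_k\mathbf I_{J_k}(Z_1)\,w_k\langle H_t,\phi_{N,k}\rangle.$$

The bins are disjoint, so Bessel's inequality and (7) give

$$n\operatorname{Var}\hat f_n(t)\le\mathbb E\xi^2=\sum_k\mu_k|J_k|w_k^2\,\langle H_t,\phi_{N,k}\rangle^2\le C\|H_t\|_2^2\le\frac Ch.\tag{8}$$

*Bias.* Let $\bar f=\mathbb E\tilde f_N=\sum_k\mu_ka_k\phi_{N,k}$. Since $1\in V_N$, we have $1=\sum_ka_k\phi_{N,k}$. Hence, for every $x\in[0,1]$,

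$$|\bar f(x)-f^*(x)|=\Big|\sum_k\{\mu_k-f^*(x)\}\,a_k\phi_{N,k}(x)\Big|\le C\Delta.\tag{9}$$

Indeed, the sum has at most $2A+1$ nonzero terms, and in each of them $|a_k\phi_{N,k}(x)|\le C$ and $|\mu_k-f^*(x)|\le M(A+1)\Delta$.

Let $T$ be the Taylor polynomial of $f^*$ at $t$ of degree $m-1$. By (W2), $\langle H_t,T\rangle=T(t)=f^*(t)$. On the support of $H_t$ we have $|f^*-T|\le Ch^m$, and $\|H_t\|_1\le C$ by (7). Together with (9), this gives

$$|\mathbb E\hat f_n(t)-f^*(t)|=|\langle H_t,\bar f-T\rangle|\le C(\Delta+h^m).\tag{10}$$

Adding the variance and the squared bias proves (3), and integrating over $t$ bounds $R_n$. ∎

### Proof of Theorem 2

Since $\Delta\le h$, (W1) and (7) give, for all $t$ and $k$,

$$|\langle H_t,\phi_{N,k}\rangle|\le C\Delta^{1/2}h^{-1}\,\mathbf I_{[|t-t_k|\le3Ah]}.\tag{11}$$

For our fixed $t\in(0,1)$ and large $j$, only interior indices $k$ therefore contribute to $\xi$, and so $\hat f_n(t)=\hat f_n^\circ(t)$. For the contributing indices, $|J_k|w_k^2=1$ and $\mu_k=f^*(t)+\mathcal O(h)$. As $H_t\in V_j\subset V_N$, Parseval's identity may replace Bessel's inequality in (8):

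$$\mathbb E\xi^2=\{f^*(t)+\mathcal O(h)\}\,\|H_t\|_2^2.$$

For large $j$, the number $2^jt$ is an integer and $\|H_t\|_2^2=\sum_\ell\phi_{j,\ell}^2(t)=\omega^2/h$. Since $\mathbb E\xi=\mathcal O(1)$ by (10), we obtain (4).

By (11) and $|w_k|\le C\Delta^{-1/2}$, we have $|\xi|\le C/h$. Thus $\sqrt{nh}\,\{\hat f_n(t)-\mathbb E\hat f_n(t)\}$ is a sum of independent centred variables, each bounded by $C(nh)^{-1/2}\to0$, with total variance tending to $f^*(t)\omega^2$. Lindeberg's theorem applies. Finally, by (10) and the hypotheses, $\sqrt{nh}$ times the bias tends to zero. ∎

### Proof of Proposition 1

(a) The constant weights satisfy $|J_k|w_k^2\le3/2$, so (8) holds for $\hat f_n^\circ$ as well. With $u_k=|J_k|\Delta^{-1/2}$, the two means differ by

$$\mathbb E\hat f_n^\circ-\mathbb E\hat f_n=P_je,\qquad e=\sum_k\mu_k(u_k-a_k)\phi_{N,k}.$$

At interior indices $u_k=a_k$. At each of the remaining indices, of which there are at most $2\kappa$, we have $|u_k-a_k|\le C\Delta^{1/2}$ and $0\le\mu_k\le\beta+C\Delta$, where $\beta=f^*(0)+f^*(1)$. Squaring (11) and integrating over $t$ gives $\|P_j\phi_{N,k}\|_2^2\le C\Delta/h$. Hence

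$$\|P_je\|_2^2\le C(\beta^2+\Delta^2)\Delta^2/h\le C\beta^2\Delta^2/h+C\Delta^2.$$

With (8) and (10), this proves (5).

(b) Let $f^*=\gamma>0$ on $[0,1]$. Then $\mathbb E\hat f_n=\gamma$ exactly, so $R_n^\circ\ge\|P_je\|_2^2$. We show that $e$ has a deficit of mass near $0$ which survives projection. Take $j$, and hence $N$, large.

For $0\le t\le1/2$, the expansion of $1$ at level $N$ reads

$$\sum_{k<\kappa}a_k\phi_{N,k}(t)=1-\sum_{k=\kappa}^\infty\phi(2^Nt-k).$$

Integrate over $[0,1/2]$, which contains the supports of the left edge functions. With $q=2^{N-1}$, and with $y$ ranging over $\mathbb R$, we get

$$\frac1\Delta\sum_{k<\kappa}a_k^2=q-\sum_{k=\kappa}^\infty\int_{-\infty}^{q-k}\phi(y)\,dy=q-\int(q-\kappa+1-\lceil y\rceil)\,\phi(y)\,dy=\kappa-\frac12.$$

The last step uses $\int\phi=1$, $\int y\phi(y)\,dy=0$ and

$$\int(\lceil y\rceil-y)\,\phi(y)\,dy=\int_0^1(1-y)\sum_{k\in\mathbb Z}\phi(y+k)\,dy=\frac12.$$

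On the other hand, $|J_0|=\Delta/2$ gives $\sum_{k<\kappa}u_k^2=(\kappa-\frac34)\Delta$. Therefore

$$\sum_{k<\kappa}a_k(a_k-u_k)\ge\frac12\sum_{k<\kappa}(a_k^2-u_k^2)=\frac\Delta8.\tag{12}$$

Now let

$$v=\sum_{\ell\le\kappa+2A}\langle1,\phi_{j,\ell}\rangle\,\phi_{j,\ell}\in V_j.$$

By (W1) and (W2), $\|v\|_2^2\le Ch$, $v=1$ on $[0,(\kappa+A)h]$, and $v=0$ to the right of $(\kappa+3A)h$. So $v$ equals $1$ on the supports of the left edge functions of level $N$, and $0$ on those of the right edge functions. From (12),

$$\frac{\gamma\Delta}{8}\le|\langle e,v\rangle|=|\langle P_je,v\rangle|\le Ch^{1/2}\|P_je\|_2,$$

which proves (b). ∎

### Proof of Proposition 2

Fix $t$, and put $S=1-L(t)$, $s=1-L(1)>0$ and $D=\max\{1-\hat L_n(t),1/n\}$. The variable $\hat L_n(t)$ is an average of $n$ i.i.d. variables with values in $[0,1]$, and its mean lies between $L(t-b)$ and $L(t)$. By (i) and (ii), $L$ is Lipschitz on $(-\infty,1]$. Hence

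$$\mathbb E(D-S)^2\le C(n^{-1}+b^2),\qquad\mathbb P\{D<s/2\}\le\exp(-ns^2/2).$$

The second bound is Hoeffding's (1963) inequality, by which such an average exceeds its mean by $x>0$ or more with probability at most $\exp(-2nx^2)$.

By (1),

$$\hat\lambda_n(t)-\lambda(t)=\frac{\{\hat f_n(t)-f^*(t)\}-\lambda(t)(D-S)}{D},\qquad 0\le\lambda(t)\le M/s.$$

By Theorem 1, the event $\{D\ge s/2\}$ therefore contributes at most the right side of (6) to the mean squared error.

For the complementary event, note that (11) does not use (W3) and gives $|\hat f_n(t)|\le C/h\le Cn$. Thus $|\hat\lambda_n(t)|\le Cn^2$, and this event contributes at most $Cn^4\exp(-ns^2/2)\le C/n$. ∎
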